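# Closed Form Solutions in Bregman Co-clustering and Matrix Approximation: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman co-clustering scores a partition of the rows and columns of a matrix by the error of its *minimum Bregman information* (MBI) reconstruction. Explicit expressions for this reconstruction are known for block averages, for squared Euclidean distance and for I-divergence. We ask whether there can be others, accepting as a closed form any finite nesting of row, column and cluster averages with arbitrary entrywise functions. For smooth divergences on $\mathbb{R}^d$, product measures, and each co-clustering basis other than block averages, we prove that a closed form exists if and only if the divergence is, in suitable affine coordinates, a sum of squared Euclidean distances and I-divergences. In every other case, no bounded number of averages can even approximate the reconstruction, or its error, to arbitrary accuracy. When entries may be missing, these bases have no closed form for any smooth divergence. We also determine when the reconstruction from row and column means needs only a bounded number of global parameters: this happens exactly when the conjugate of the generating function is an exponential polynomial.

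**Keywords:** co-clustering, Bregman divergences, maximum entropy, closed form solutions, missing values

## 1. Introduction

Many methods of data analysis summarize a matrix by a few averages and then rebuild it from them. Banerjee et al. (2007) gave a general rule for the rebuilding step: among all matrices with the prescribed averages, choose the one of minimum Bregman information. They identified six sets of averages, called co-clustering bases, and gave an algorithm that solves an MBI problem at every iteration.

The cost of that algorithm depends on whether the MBI solution can be written down. Banerjee et al. give expressions in three cases: the block average basis, squared Euclidean distance, and I-divergence. Their Appendix E.2.4 states that the remaining cases have no closed form, but neither defines the term nor gives a proof. Their framework also permits vector-valued and missing entries. In this paper, we ask which combinations of divergence, basis and data admit a closed form, under a deliberately generous definition.

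### 1.1 Row and Column Means: A Motivating Example

Suppose that a fully observed matrix is summarized by its row means $r_u$ and column means $c_v$, with overall mean $\bar z$. For squared Euclidean distance and I-divergence, the MBI solutions are

$$\hat z_{uv}=r_u+c_v-\bar z\qquad\text{and}\qquad \hat z_{uv}=r_uc_v/\bar z .$$

Now take the divergence generated by $\phi(z)=z\operatorname{arsinh}z-\sqrt{1+z^2}$, the hyperbolic entropy of Ghai et al. (2020). We will see that, for matrices of every size,

$$\hat z_{uv}=\sinh\big(\operatorname{arsinh}(r_u/\tau_1)+\operatorname{arsinh}(c_v/\tau_2)+\tau_3\big)\tag{1}$$

for three numbers $\tau_1,\tau_2,\tau_3$ that depend on the matrix. If these numbers could be obtained by averaging suitable functions of the data, (1) would be a new closed form.

Galois theory cannot exclude this possibility, because it requires a fixed list of operations, while a formula should be free to use special functions adapted to $\phi$. Sufficiency does not exclude it either, since the row and column means determine the solution for every divergence. We therefore allow all entrywise functions and count only the averages.

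### 1.2 Key Contributions

- We classify the smooth divergences, in every dimension, that admit a closed form for complete data (Theorem 2). They are the direct sums of the two classical divergences, up to affine changes. For any other divergence, the number of averages must grow linearly with the number of columns, even for a fixed number of rows.
- We show that, with missing values, only the block average basis has a closed form (Theorem 3). The published expressions for the other bases fail in this setting, and no formula of bounded length can replace them.
- Both lower bounds hold for uniform approximation, and for the value of the co-clustering objective alone.
- We characterize the divergences that have a representation like (1) (Theorem 4). They form an infinite family that excludes the Itakura-Saito and logistic losses.

### 1.3 Outline of the Paper and Notation

Section 2 gives the definitions. Section 3 proves a lower bound in terms of a rank, and Section 4 finds the divergences for which this rank is bounded. Section 5 derives the main results. Related work and a discussion follow in Sections 6 and 7.

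Inner products are written $\langle\cdot,\cdot\rangle$ and extended bilinearly to complex vectors. For a multi-index $\alpha$, the corresponding partial derivative is $\partial^\alpha$. The vector of all ones is $\mathbf 1$.

## 2. Preliminaries

### 2.1 Bregman Divergences

Throughout, $\phi$ is a convex function of Legendre type on $\mathbb R^d$, and $\mathcal S$ is the interior of its domain. We assume that $\phi$ is *smooth*, meaning that it is $C^\infty$ with positive definite Hessian on $\mathcal S$. This covers the divergences of all regular exponential families.

Let $\psi$ be the conjugate of $\phi$, and let $\Theta$ be the interior of its domain. Write $f=\nabla\psi=(\nabla\phi)^{-1}$ and $\Sigma=\nabla^2\psi$. The Bregman divergence is given by

$$d_\phi(z,f(b))=\phi(z)+\psi(b)-\langle z,b\rangle .\tag{2}$$

An *affine change* consists of an invertible affine substitution in $\phi$ and the addition of an affine function.

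**Definition 1** The function $\phi$ is of *Gauss-Poisson type* if, after an affine change,
$$\phi(z)=\sum_{i\le s}z_i^2+\sum_{i>s}z_i\log z_i\qquad\text{for some }0\le s\le d .$$

Let $\mathcal E$ be the linear span of the partial derivatives of $\psi$ of order at least one. We call $\psi$ an *exponential polynomial* if $\dim\mathcal E<\infty$. In that case $\psi$ and its derivatives solve a linear differential system with constant coefficients. Hence $\psi$ is a finite sum of terms $P(b)e^{\langle\lambda,b\rangle}$, with $P$ a polynomial and $\lambda\in\mathbb C^d$ (see Anselone and Korevaar, 1964). Its gradient is bounded on bounded sets, so the Legendre property forces $\Theta=\mathbb R^d$. By Taylor expansion, $\mathcal E$ is translation invariant and contains $\psi(x+\cdot)-\psi$ for every $x$.

**Example 1.A (Hyperbolic Entropy)** Here $\psi=\cosh$ is an exponential polynomial, but $\phi$ is not of Gauss-Poisson type.

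**Example 2.A (Itakura-Saito and Categorical Losses)** The Itakura-Saito distance has $\psi(b)=-1-\log(-b)$. KL-divergence between categorical entries has $\psi(b)=\log(1+\sum_ie^{b_i})$, and $d=1$ gives the logistic loss. Neither function is an exponential polynomial.

### 2.2 Co-clustering Bases

An *instance* consists of a matrix $Z$ with entries in $\mathcal S$, a probability measure $w$ on its positions $(U,V)$, and a co-clustering $(\rho,\gamma)$. Put $\hat U=\rho(U)$ and $\hat V=\gamma(V)$. Missing entries have weight zero. A *product measure* has the form $w_{uv}=p_uq_v>0$.

For a basis $\mathcal C$ in Table 1, the MBI solution $\hat Z$ minimizes $E[\phi(Z')]$ subject to $E[Z'|\mathcal G]=E[Z|\mathcal G]$ for all $\mathcal G\in\mathcal C$. The co-clustering objective is $L=E[d_\phi(Z,\hat Z)]$.

On the support of $w$, the solution is the unique feasible matrix for which $\nabla\phi(\hat Z)$ is a sum of $\mathcal G$-measurable terms, $\mathcal G\in\mathcal C$ (Banerjee et al., 2007, Theorem 4 and Lemma 7). Indeed, such a matrix satisfies $E[\phi(Z')]-E[\phi(\hat Z)]=E[d_\phi(Z',\hat Z)]$ for every feasible $Z'$.

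| Basis | Conditioning sets | Additive expression | $(\rho,\gamma)$ giving the two-way problem |
|---|---|---|---|
| $\mathcal C_1$ | $\{\hat U\},\{\hat V\}$ | $\mu_{\hat U}+\mu_{\hat V}-\mu$ | (singletons, singletons) |
| $\mathcal C_2$ | $\{\hat U,\hat V\}$ | $\mu_{\hat U\hat V}$ | none |
| $\mathcal C_3$ | $\{\hat U,\hat V\},\{U\}$ | $\mu_{\hat U\hat V}+\mu_U-\mu_{\hat U}$ | (one cluster, singletons) |
| $\mathcal C_4$ | $\{\hat U,\hat V\},\{V\}$ | $\mu_{\hat U\hat V}+\mu_V-\mu_{\hat V}$ | (singletons, one cluster) |
| $\mathcal C_5$ | $\{\hat U,\hat V\},\{U\},\{V\}$ | $\mu_{\hat U\hat V}+\mu_U+\mu_V-\mu_{\hat U}-\mu_{\hat V}$ | (one cluster, one cluster) |
| $\mathcal C_6$ | $\{U,\hat V\},\{\hat U,V\}$ | $\mu_{U\hat V}+\mu_{\hat UV}-\mu_{\hat U\hat V}$ | (one cluster, one cluster) |

Table 1: The bases and expressions of Banerjee et al. (2007), with $\mu_{\mathcal G}=E[Z|\mathcal G]$ and $\mu=E[Z]$.

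The *two-way problem* preserves exactly the row and column means. Its solution has the form $\hat z_{uv}=f(a_u+b_v)$. As the last column of the table shows, every basis except $\mathcal C_2$ contains this problem.

### 2.3 Formulas

**Definition 2** A *formula of length $D$* computes
$$T_i=E\big[g_i(Z,T_1,\dots,T_{i-1})\,\big|\,\mathcal G_i\big],\qquad i=1,\dots,D,$$
and outputs $g(Z,T_1,\dots,T_D)$. Each $\mathcal G_i$ is a subset of $\{U,V,\hat U,\hat V\}$. The $g_i$ are real-valued, and all functions are applied entrywise. A *closed form* for $\hat Z$, or for $L$, on a class of instances is a single formula that outputs this quantity at every observed entry of every instance in the class.

The functions need not be computable, continuous or measurable. Each average may depend on all earlier ones. The measure enters only through the averages. For $\mathcal C_2$, the solution $\hat Z=\mu_{\hat U\hat V}$ is a closed form of length $d$ for every divergence and measure.

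## 3. The Two-Way Problem: A Special Case

We fix a matrix with few rows and vary the weights of its columns. A formula then learns about these weights through a small number of linear measurements.

### 3.1 Adaptive Measurements

A function $\Lambda$ on $\Omega\subseteq\mathbb R^N$ is *determined by $M$ measurements* if $\Lambda(q)$ is a function of the answers
$$s_i=\langle e_i(s_1,\dots,s_{i-1}),q\rangle,\qquad i=1,\dots,M,$$
where the vectors $e_i$ depend arbitrarily on the earlier answers. The following two lemmas are proved in Appendix A.

**Lemma 1** *Let $\Omega$ be open and $\Lambda$ continuous. If $\Lambda$ is a uniform limit of functions determined by $M$ measurements, then $\Lambda$ is determined by $M$ measurements.*

**Lemma 2** *Let $\Omega$ be open and convex, and let $\Lambda$ be concave, $C^2$, and determined by $M$ measurements. Every nonempty open subset of $\Omega$ contains a nonempty open set on which $\nabla\Lambda$ takes values in a fixed linear subspace of dimension at most $M$.*

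Concavity is essential. The function $\sum_v q_1^{\,v}q_v$ is determined by two measurements, yet its gradients span $\mathbb R^N$ on every open set.

### 3.2 A Lower Bound

Fix $m\ge2$ and a positive probability vector $p\in\mathbb R^m$. A column $z$ observed on a nonempty set $O$ of rows has the *profile loss*

$$\ell(a)=\min_b\sum_{u\in O}p_u\,d_\phi\big(z_u,f(a_u+b)\big),\qquad a=(a_1,\dots,a_m)\in(\mathbb R^d)^m .\tag{3}$$

At $a=0$, the minimizer is $\nabla\phi$ of the column mean. By (2) and the implicit function theorem, $\ell$ is smooth and convex near $0$. It is unchanged when the same vector is added to every $a_u$.

A *test column* has the same value at all its observed entries. Its profile loss is nonnegative and vanishes at $0$. The *rank* of $n$ test columns with profile losses $\ell_1,\dots,\ell_n$ is the dimension of the span of the vectors $(\partial^\alpha\ell_j(0))_{j=1}^n$, over all $\alpha$.

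**Lemma 3** *Let $\mathcal C\ne\mathcal C_2$, and suppose that $n$ test columns have rank greater than $m(D+2)$. One can append $2d(m-1)$ fully observed columns and choose a co-clustering so that the following holds. For every sufficiently small ball $\Omega$ about $\mathbf 1$, there is $\varepsilon>0$ such that every formula of length at most $D$ misses $L$ by more than $\varepsilon$ for some measure $w_{uv}\propto p_uq_v$ on the observed entries, with $q\in\Omega$. The same holds with $\hat Z$ in place of $L$.*

**Proof** Choose the co-clustering in Table 1 that gives the two-way problem.

*Step 1: the matrix.* Let $\mathcal A=\{a:\sum_up_ua_u=0\}$ and fix $c_0\in\mathcal S$. For each $x$ in a basis of $\mathcal A$ consisting of sufficiently short vectors, append the two columns $(c_0\pm x_u)_u$. By (2), their profile losses are

$$\text{constant}+\ell_0(a)\mp\sum_up_u\langle x_u,a_u\rangle ,\tag{4}$$

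where $\ell_0$ is the profile loss of the fully observed test column with value $c_0$. For $a\in\mathcal A$,
$$\ell_0(a)=\tfrac12\sum_up_u\big\langle a_u,\Sigma(\nabla\phi(c_0))a_u\big\rangle+O(|a|^3).$$

Let $\ell_v$ now range over all the columns. At $q=\mathbf 1$, the function $\sum_vq_v\ell_v$ on $\mathcal A$ has a critical point at $0$ with positive definite Hessian $Q$. Hence it has a smooth minimizer $a(q)\in\mathcal A$ for $q$ near $\mathbf 1$, and
$$\frac{\partial a}{\partial q_v}(\mathbf 1)=-Q^{-1}\nabla_{\mathcal A}\,\ell_v(0).$$
By (4), these vectors span $\mathcal A$. Thus $q\mapsto a(q)$ is an open map on a small ball $\Omega$ about $\mathbf 1$.

Let $b_v$ be the minimizer in (3) for column $v$ at $a(q)$. Stationarity in $b_v$ and in $a_u$ says that the matrix $f(a_u+b_v)$ has the required column and row means. It is therefore $\hat Z$. Consequently
$$\Lambda(q)=\sum_vq_v\ell_v(a(q))$$
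equals $L$ times the total mass $\sum p_uq_v$ of the observed entries. As a minimum of linear functions of $q$, the function $\Lambda$ is concave. It is smooth, with

$$\nabla\Lambda(q)=\big(\ell_v(a(q))\big)_v .\tag{5}$$

*Step 2: formulas make few measurements.* For our co-clustering, each conditional expectation is given $(U,V)$, given $V$, given $U$, or unconditional. The first two operations do not involve $q$.

Begin by measuring the $m$ row masses. Once the arrays $T_1,\dots,T_{i-1}$ are known, so is the array $G=g_i(Z,T_1,\dots,T_{i-1})$. The $m$ measurements $\sum_vq_vG_{uv}$, with sums over observed entries, then determine $T_i$. Hence $M=m(D+2)$ measurements determine both the total mass and the output of any formula of length at most $D+1$.

Suppose that the conclusion fails for $L$. Then formulas of length at most $D$ approximate $L$ uniformly on $\Omega$ to any accuracy. If instead it fails for $\hat Z$, append the average of $d_\phi(Z,\text{output})$ to each approximating formula. Since the entries of $\hat Z$ stay in a compact subset of $\mathcal S$, the resulting formulas approximate $L$ uniformly. In either case, Lemma 1 shows that $\Lambda$ is determined by $M$ measurements.

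*Step 3: the rank.* By Lemma 2, (5) and the openness of $a(\cdot)$, there are open subsets of $\mathcal A$ arbitrarily close to $0$, each of which is mapped by $(\ell_v)_v$ into a subspace of dimension at most $M$. By translation invariance, all partial derivatives of $(\ell_v)_v$ at these points lie in the same subspace. Thus every minor of order $M+1$ of the array $(\partial^\alpha\ell_v)$ vanishes at these points, and by continuity it vanishes at $0$. This contradicts the assumed rank. ∎

## 4. Divergences of Bounded Rank

Let $J_p(a,c)$ be the profile loss of a fully observed test column with value $c$. Let $W_p$ be the span of the functions $c\mapsto\partial_a^\alpha J_p(0,c)$ on $\mathcal S$.

**Definition 3** The function $\phi$ has *bounded rank* if, for each $m\ge2$, the dimension of $W_p$ is bounded over all positive rational probability vectors $p\in\mathbb R^m$.

An affine change of $\phi$ acts on $J_p$ by a linear substitution in $a$ and an affine substitution in $c$. It therefore preserves bounded rank. We show that a function of bounded rank can be split into classical divergences, one coordinate at a time.

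### 4.1 Mixtures of Translates

We first let the weight of one row tend to zero.

**Lemma 4** *If $\phi$ has bounded rank, then $\psi$ is an exponential polynomial.*

**Proof** Take $p=(t,1-t)$, $a=(x,0)$ and $c=f(\theta)$. By the implicit function theorem, $J_p(a,c)$ extends smoothly to $(t,x)$ near $(0,0)$. At $t=0$, it vanishes and the minimizer is $b=\theta$. Its derivative in $t$ there is
$$d_\phi(c,f(\theta+x))=\psi(\theta+x)-\psi(\theta)-\langle c,x\rangle .$$
For $|\alpha|\ge2$, it follows that $t^{-1}\partial_x^\alpha J_p(0,f(\theta))\to\partial^\alpha\psi(\theta)$ as $t\to0$.

Linear independence of finitely many functions is witnessed by a nonzero determinant of their values. Hence pointwise limits cannot exceed a uniform bound on the dimension of the span. The derivatives of $\psi$ of order at least two therefore span a finite-dimensional space, and $\dim\mathcal E<\infty$. ∎

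For the rest of this section, suppose that $\phi$ has bounded rank. Then $\Theta=\mathbb R^d$, and both $\psi$ and $\phi$ are analytic. After a linear change, assume that $\Sigma(0)=I$.

Fix $c_0\in\mathcal S$. The analytic implicit function theorem gives a ball $\mathcal B\subset\mathcal E$ about $0$, a ball $B\subset\mathcal S$ about $c_0$, and an analytic map $b(\chi,c)$ on $\mathcal B\times B$ with

$$\nabla(\psi+\chi)(b(\chi,c))=c,\qquad b(0,c)=\nabla\phi(c).\tag{6}$$

Define the local conjugate of $\psi+\chi$ by
$$H(\chi,c)=\langle c,b(\chi,c)\rangle-(\psi+\chi)(b(\chi,c)).$$
Differentiation and (6) give, for $\eta\in\mathcal E$,

$$\nabla_cH(\chi,c)=b(\chi,c),\qquad \frac{d}{dt}H(\chi+t\eta,c)\Big|_{t=0}=-\eta(b(\chi,c)).\tag{7}$$

**Lemma 5** *There is a finite-dimensional space $W$ of analytic functions on $B$ that contains $H(\chi,\cdot)$ for every $\chi\in\mathcal B$.*

**Proof** Take $m=\max(2,\dim\mathcal E)$ and $p$ uniform. Put $\chi_a=\sum_up_u\psi(a_u+\cdot)-\psi\in\mathcal E$. Restrict $a$ to a ball about $0$ on which $\chi_a\in\mathcal B$. By (2),
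$$J_p(a,c)=\phi(c)-\Big\langle c,\sum_up_ua_u\Big\rangle-H(\chi_a,c).$$
Let $W$ be spanned by the restrictions to $B$ of $W_p$, $\phi$ and the linear functions. Every Taylor coefficient of $a\mapsto H(\chi_a,\cdot)$ at $0$ lies in $W$.

The functions $\partial_i\psi(x+\cdot)$, with $x$ in any neighborhood of $0$, span $\mathcal E$, because their span contains all their $x$-derivatives at $0$. We can therefore choose small $a_1,\dots,a_m$ such that the $\partial_i\psi(a_u+\cdot)$ span $\mathcal E$. At this point, the differential of $a\mapsto\chi_a$ is onto. The image of this map thus contains an open subset of $\mathcal B$.

Let $\nu$ be any finite linear combination of point evaluations on $B$ that annihilates $W$. By analyticity in $a$, we have $\nu(H(\chi_a,\cdot))=0$ throughout the ball. By analyticity in $\chi$, we then have $\nu(H(\chi,\cdot))=0$ on $\mathcal B$. Since $W$ is finite-dimensional, it equals the common kernel of all such $\nu$. ∎

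### 4.2 Splitting Off a Coordinate

We say that $\phi$ *splits* if, after an affine change, $\phi(c)=\phi_1(c_1)+\tilde\phi(c')$, where $c'=(c_2,\dots,c_d)$, the function $\phi_1$ is $c_1^2$ or $c_1\log c_1$, and $\tilde\phi$ is smooth and of Legendre type. When $d=1$, the second term is absent.

We use the following form of the theorem of Ax (1971).

**Ax's Theorem** *If $y_1,\dots,y_n\in\mathbb C[[t_1,\dots,t_d]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n$ over $\mathbb C$.*

**Lemma 6** *If $\psi$ is not a polynomial, then $\phi$ splits.*

**Proof** The commuting operators $\partial_1,\dots,\partial_d$ on the complexification of $\mathcal E$ are not all nilpotent. They therefore have a common eigenvector $e^{\langle\lambda,\cdot\rangle}$ with $0\ne\lambda\in\mathbb C^d$. Put
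$$y_\chi(c)=\langle\lambda,\,b(\chi,c)-b(\chi,c_0)\rangle ,$$
and regard it as a power series in $c-c_0$.

By Lemma 5 and the first identity in (7), every $y_\chi$ lies in the complex span of $1$ and the first derivatives of elements of $W$. Apply the second identity to the real and imaginary parts of $e^{\langle\lambda,\cdot\rangle}$. It shows that every $e^{y_\chi}$ lies in the complex span of $W$. Thus all the $y_\chi$ and $e^{y_\chi}$ lie in one finitely generated field over $\mathbb C$.

By Ax's theorem, the $y_\chi$ span a finite-dimensional space over $\mathbb Q$. For each $c$, the continuous map $\chi\mapsto y_\chi(c)$ therefore has countable image. Since $\mathcal B$ is connected, this map is constant.

By (6), the derivative of $b(\chi,c)$ at $\chi=0$ in the direction $\eta$ is $-\Sigma(b)^{-1}\nabla\eta(b)$, where $b=\nabla\phi(c)$. Let $e\neq0$ be the real or imaginary part of $\lambda$. We conclude that, for every $\eta\in\mathcal E$, the quantity $\langle e,\Sigma(b)^{-1}\nabla\eta(b)\rangle$ is constant on the open set $\nabla\phi(B)$. By analyticity it is constant on $\mathbb R^d$. Taking $\eta=\partial_i\psi(x+\cdot)$ for each $i$, and comparing with $b=0$, gives
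$$\Sigma(x+b)\Sigma(b)^{-1}e=\Sigma(x)e\qquad\text{for all }x,b .$$
The choice $x=-b$ yields $\Sigma(b)^{-1}e=\Sigma(-b)e$. Substituting this back and renaming the variables, we obtain

$$\Sigma(x)\Sigma(y)e=\Sigma(x+y)e\qquad\text{for all }x,y .\tag{8}$$

By (8), the span of the vectors $\Sigma(y)e$ is invariant under every $\Sigma(x)$, and on this span $\Sigma(x)\Sigma(y)=\Sigma(x+y)$. These restrictions are commuting positive definite symmetric operators, so they have a common real eigenvector. Its eigenvalue is positive, continuous and multiplicative in $x$, and hence equals $e^{\langle\kappa,x\rangle}$ for some $\kappa\in\mathbb R^d$.

Rotate this eigenvector to the first axis. Then $\partial_1\partial_j\psi=0$ for $j>1$, so
$$\psi(b)=\psi_1(b_1)+\tilde\psi(b'),\qquad \psi_1''(b_1)=e^{\kappa_1b_1}.$$
Up to an affine change, the conjugate of $\psi_1$ is $c_1^2$ if $\kappa_1=0$, and $c_1\log c_1$ otherwise. The function $\tilde\psi$ is finite and smooth on $\mathbb R^{d-1}$, so its conjugate is smooth and of Legendre type. ∎

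**Lemma 7** *If $\psi$ is a polynomial, then $\phi$ splits.*

**Proof** For fixed $b$, the polynomial $P(s)=\langle b,\Sigma(sb)b\rangle$ is nonnegative and has degree at most $\deg\psi-2$. By equivalence of norms on polynomials of this degree, there is $\delta>0$, independent of $b$, such that
$$\psi(b)-\psi(0)-\langle f(0),b\rangle=\int_0^1(1-s)P(s)\,ds\ge\delta P(0)=\delta|b|^2 .$$
Hence $\mathcal S=\mathbb R^d$, and $|\phi(c)|=O(1+|c|^2)$.

The derivatives of $\psi$ of the two highest orders show that $\mathcal E$ contains a nonzero linear function. After a rotation, we may take it to be $\chi(b)=b_1$. For small $t$, we have $H(t\chi,c)=\phi(c_1-t,c')$. By Lemma 5, the functions $\partial_1^j\phi$ all lie in $W$. Thus $\phi$ satisfies a nontrivial linear differential equation in $c_1$ with constant coefficients, on $B$ and hence on $\mathbb R^d$.

For fixed $c'$, the function $\phi(\cdot,c')$ therefore extends to an entire function. It is also algebraic, since the conjugate of a polynomial is semialgebraic. An entire algebraic function is a polynomial. By the growth bound,
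$$\phi(c)=h_2(c')c_1^2+h_1(c')c_1+h_0(c').$$

The function $h_2$ is convex, being the limit of $\phi(c_1,\cdot)/c_1^2$ as $c_1\to\infty$. The inequality $\phi(c_1,c')\le\frac12\phi(2c_1,0)+\frac12\phi(0,2c')$ gives $h_2(c')\le2h_2(0)$. A convex function bounded above on $\mathbb R^{d-1}$ is constant, so $h_2$ is a positive constant.

Now $c_1h_1+h_0$ is convex in $c'$ for every real $c_1$. Both $h_1$ and $-h_1$ are therefore convex, so $h_1$ is affine. Completing the square splits $\phi$. The remaining term is finite and smooth on $\mathbb R^{d-1}$, and hence of Legendre type. ∎

**Theorem 1** *Every smooth $\phi$ of bounded rank is of Gauss-Poisson type.*

**Proof** By Lemmas 6 and 7, $\phi=\phi_1+\tilde\phi$ after an affine change. When every $a_u$ has first coordinate zero, the profile loss $J_p$ of $\phi$ equals that of $\tilde\phi$. Thus $\tilde\phi$ has bounded rank, and we conclude by induction on $d$. ∎

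## 5. Closed Forms: The General Case

### 5.1 Complete Data

**Theorem 2 (Classification Theorem)** *Let $\phi$ be smooth and $\mathcal C\ne\mathcal C_2$.*

*(a) If $\phi$ is of Gauss-Poisson type, then $\hat Z$ and $L$ have closed forms of length at most $5d+1$ on the instances with product measure.*

*(b) Otherwise, there is an integer $m$ with the following property. For every $D$, there are a matrix with $m$ rows and at most $m(D+2d+2)$ columns, a co-clustering, and $\varepsilon>0$ such that every formula of length at most $D$ misses $L$ by more than $\varepsilon$ for some product measure. The same holds for $\hat Z$.*

**Proof** (a) The MBI problem commutes with affine changes and separates over the coordinates in Definition 1. In a quadratic coordinate, use the expression in Table 1. In an entropic coordinate, replace addition and subtraction in that expression by multiplication and division. These are the expressions of Banerjee et al. (2007). Their images under $\nabla\phi$ have the required additive form, and independence of $U$ and $V$ shows that they preserve the required means. Each coordinate uses at most five averages, and one more gives $L$.

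(b) By Theorem 1, there is $m$ for which $\dim W_p$ is unbounded. Choose a rational $p$ with $\dim W_p\ge n$, where $n=m(D+2)+1$. There are points $c_1,\dots,c_n$ at which evaluation maps $W_p$ onto $\mathbb R^n$. The corresponding test columns have rank $n$. Lemma 3 applies and uses $n+2d(m-1)\le m(D+2d+2)$ columns. ∎

### 5.2 Missing Values

Banerjee et al. (2007, Section 1.2 and Appendix E) present their expressions for a general measure, with zero weights representing missing entries. Some restriction on the measure is needed.

**Example 3 (One Missing Entry)** Take the two-way problem with equal weights on $z_{11}=z_{12}=1$ and $z_{21}=4$, and with $z_{22}$ missing. The mean of the second column forces $\hat z_{12}=1$. The additive expression gives $0$, and the multiplicative expression gives $1/2$.

No longer formula repairs this failure for all matrices.

**Theorem 3** *Let $\phi$ be any smooth function and $\mathcal C\ne\mathcal C_2$. For every $D$, there are a partially observed matrix with $2D+6$ rows, a co-clustering, and $\varepsilon>0$ such that every formula of length at most $D$ misses $L$ by more than $\varepsilon$ for some measure $w_{uv}\propto q_v$ on the observed entries. The same holds for $\hat Z$.*

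**Proof** Let $m=2D+6$, let $p$ be uniform, and fix $c\in\mathcal S$. For each pair of rows $\{i,j\}$, take a test column with value $c$ observed only in these two rows. Its profile loss depends only on $a_i$ and $a_j$, and equals
$$\frac1{4m}\big\langle a_i-a_j,\Sigma(\nabla\phi(c))(a_i-a_j)\big\rangle+O(|a|^3).$$
At $0$, the mixed derivative in the first coordinates of $a_i$ and $a_j$ is nonzero for this column and zero for every other test column. The rank is therefore $\binom m2>m(D+2)$, and Lemma 3 applies. ∎

### 5.3 Uniform Measures

Under the uniform measure, some regularity must be imposed on formulas. Otherwise a single average could encode the whole empirical distribution of the entries, by mapping distinct values to rationally independent numbers. Continuity is enough.

**Corollary 1** *In the settings of Theorems 2(b) and 3, consider only instances whose measure is uniform on the observed entries.*

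*(a) Neither $\hat Z$ nor $L$ has a closed form whose functions are continuous on open domains.*

*(b) For each $D$, there are $\varepsilon>0$ and a finite set of entry values such that every formula of length at most $D$ with everywhere continuous functions errs by more than $\varepsilon$ on some instance with these values.*

**Proof** Both constructions use rational $p$. For rational $q$, repeat the rows in proportion to $p$ and the columns in proportion to $q$, placing each copy in the cluster of its original. The uniform measure on the enlarged matrix gives the same $\hat Z$, the same $L$ and the same values of every formula.

In (a), a closed form would be defined at $q=\mathbf 1$, and hence defined and continuous on a ball about $\mathbf 1$. It would be exact at the rational points of this ball, and so throughout the ball. This contradicts Lemma 3. In (b), the error is continuous in $q$, so it exceeds $\varepsilon$ at some rational $q$. ∎

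### 5.4 Reconstruction from a Few Global Parameters

We return to (1) and allow the global parameters to be computed by any means. The following theorem is proved in Appendix B.

**Theorem 4** *For the two-way problem with product measures, the following are equivalent.*

*(a) There are an integer $D$ and a locally Lipschitz map $F$ on a subset of $\mathcal S\times\mathcal S\times\mathbb R^D$ such that every instance has some $\tau\in\mathbb R^D$ with $\hat z_{uv}=F(r_u,c_v,\tau)$ for all $u,v$.*

*(b) The function $\psi$ is an exponential polynomial.*

*When these hold, one can take $D=2\dim\mathcal E$.*

**Example 1.B (Hyperbolic Entropy)** A convex combination of translates of $\sinh$ has the form $R\sinh(\cdot+\delta)$ with $R>0$. Hence $r_u=\tau_1\sinh(a_u+\delta_1)$ and $c_v=\tau_2\sinh(b_v+\delta_2)$, which gives (1). By Theorem 2, no formula computes its three parameters.

**Example 2.B (Itakura-Saito and Categorical Losses)** These divergences have neither a closed form nor a representation as in Theorem 4(a).

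## 6. Related Work

The MBI principle, the six bases and the expressions behind Theorem 2(a) are due to Banerjee et al. (2007). For smooth scalar divergences and product measures, Theorem 2(b) proves their assertion that the list of closed forms is complete. It also extends the assertion to vector-valued entries, to approximation and to the objective value.

Csiszár (1991) singled out least squares and maximum entropy by consistency axioms on the reconstruction rule. Our hypothesis concerns only how the reconstruction can be computed. The Gauss-Poisson class also occurs as the class of natural exponential families with affine variance function (Letac, 1989). Our proof does not use that classification.

Work on explicit maximum likelihood estimates fixes the divergence and gives "closed form" an algebraic meaning. Geiger et al. (2006) showed that decomposability characterizes the undirected graphical models with rational estimates. Huh (2014) described the varieties of maximum likelihood degree one. Closest to Theorem 3, Coons and Sullivant (2021) determined the patterns of missing cells for which the two-way I-divergence solution is rational. These results concern tables of a fixed size and leave non-algebraic expressions open. Ours allow arbitrary functions and concern formulas that serve all sizes.

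The idea that a short summary forces a finite-dimensional space of functions goes back to the Darmois-Koopman-Pitman theorem (Koopman, 1936). Derivative-based lower bounds for exact real-valued communication are due to Abelson (1980), and Luo and Tsitsiklis (1991) treated root finding. Both require smooth messages. Novak (1996) surveys when adaptive measurements are no better than fixed ones. Section 3 belongs to this tradition, with concavity of the objective taking the place of regularity of the formula.

The exchangeable matrix networks of Hartford et al. (2018), with mean pooling, are formulas in our sense. Wagstaff et al. (2022) proved approximation lower bounds for set networks with one pooling step, and stressed the need for continuity that we noted in Section 5.3. Corollary 1 applies to any number of pooling layers, provided that the total number of pooled channels is bounded.

## 7. Discussion

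For complete data, smooth Bregman divergences fall into three classes.

- Divergences of Gauss-Poisson type have closed forms for all six bases.
- The other divergences with exponential polynomial conjugate have a closed form only for block averages. Their two-way solutions are nevertheless described by the row means, the column means and a bounded number of global parameters.
- All remaining divergences have a closed form only for block averages, and admit no such description.

With arbitrary missing values, block averaging is the only basis that retains a closed form. An exact implementation of the other bases must then use a procedure whose length is not bounded in advance, even for the two classical divergences.

Our proofs use smoothness and do not cover, for example, piecewise quadratic generators. They also give no rate at which the best error decreases with $D$. Such a rate would show how far iterative methods for the MBI problem are from the optimal number of passes over the data.

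## Appendix A. Adaptive Measurements

**Proof of Lemma 1** We may assume that $M<N$. Let $\Lambda_j\to\Lambda$ uniformly, and let $e_i^j$ be the measurement vectors for $\Lambda_j$.

We may assume that these vectors are orthonormal along every sequence of answers. To arrange this, replace each vector by its normalized component orthogonal to the earlier ones. If that component is zero, use any unit vector orthogonal to the earlier ones. The original answers can be recovered from the new ones. Extend the strategy, keeping orthonormality, to sequences of answers that never occur.

Fix a nonprincipal ultrafilter on the indices $j$. By compactness of the sphere, the limits $e_i(s)=\lim_je_i^j(s)$ exist along it for every $s\in\mathbb R^M$. Each $e_i(s)$ depends only on $s_1,\dots,s_{i-1}$, so these limits form a strategy.

Suppose that $q,q'\in\Omega$ give the same answers $s$ to this strategy. Put
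$$q^j=q+\sum_i\big(s_i-\langle e_i^j(s),q\rangle\big)e_i^j(s),$$
and define $q'^j$ in the same way. By orthonormality, both points give the answers $s$ to strategy $j$. Along the ultrafilter they tend to $q$ and $q'$, so they lie in $\Omega$ for almost all $j$. For these $j$, we have $\Lambda_j(q^j)=\Lambda_j(q'^j)$. Uniform convergence and continuity give $\Lambda(q)=\Lambda(q')$. ∎

**Proof of Lemma 2** We use induction on $M$. The cases $M=0$ and $M\ge N$ are trivial. We may assume that the first measurement is nonzero, and choose linear coordinates $q=(s,x)$ in which it reads $s$. Take an open box $I\times X$ inside the given open set.

For each $s\in I$, the function $\Lambda(s,\cdot)$ is determined by $M-1$ measurements. By induction, there is a ball $X'\subseteq X$, with rational center and radius, such that
$$Y(s)=\operatorname{span}\{\nabla_x\Lambda(s,x):x\in X'\}$$
has dimension at most $M-1$. For fixed $X'$, this is a closed condition on $s$. By the Baire category theorem, a single ball $X'$ works on an open interval.

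Choose $s_0$ in this interval to maximize $\dim Y(s)$. Choose points $x_i\in X'$ such that the vectors $y_i(s)=\nabla_x\Lambda(s,x_i)$ form a basis of $Y(s)$ at $s=s_0$. They remain a basis on an interval $I'$ about $s_0$.

Let $s\in I'$ and $\nu\perp Y(s)$. Then $\partial_\nu\Lambda(s,\cdot)=0$ on $X'$, and so $\partial_\nu^2\Lambda(s,\cdot)=0$ there. The full Hessian of $\Lambda$ is semidefinite. A direction on which its quadratic form vanishes therefore lies in its kernel, and $\partial_s\partial_\nu\Lambda(s,\cdot)=0$ on $X'$. This proves that $y_i'(s)\in Y(s)$.

Thus $y_i'=\sum_kC_{ik}(s)y_k$ with continuous coefficients. For $\nu\perp Y(s_0)$, the functions $\langle\nu,y_i(s)\rangle$ solve this linear system with zero initial values, so they vanish. Hence $Y(s)\subseteq Y(s_0)$ on $I'$. On $I'\times X'$, the gradient of $\Lambda$ lies in $\mathbb R\times Y(s_0)$, which has dimension at most $M$. ∎

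## Appendix B. Global Parameters

**Proof of Theorem 4** Assume (b). Let $\mathcal M$ be the set of $\chi\in\mathcal E$ such that $\psi+\chi$ is a convex combination of translates of $\psi$. For $\chi\in\mathcal M$, the map $\nabla(\psi+\chi)$ is injective and has positive definite Jacobian. Write $\beta(\chi,\cdot)$ for its inverse. By the implicit function theorem, $\beta$ is locally Lipschitz on its domain.

Given the solution $\hat z_{uv}=f(a_u+b_v)$, put
$$\chi=\sum_up_u\psi(a_u+\cdot)-\psi,\qquad \chi'=\sum_vq_v\psi(b_v+\cdot)-\psi .$$
Both lie in $\mathcal M$. The constraints read $c_v=\nabla(\psi+\chi)(b_v)$ and $r_u=\nabla(\psi+\chi')(a_u)$. Therefore
$$\hat z_{uv}=f\big(\beta(\chi',r_u)+\beta(\chi,c_v)\big),$$
which gives (a) with $\tau=(\chi,\chi')$.

Now assume (a). Fix $\theta_1,\dots,\theta_n\in\Theta$ and put $c_v=f(\theta_v)$. Choose any $x_1,\dots,x_k$ in a ball about $0$ small enough that all $\theta_v+x_u$ lie in $\Theta$. For $t\in\mathbb R^k$ near $0$, the implicit function theorem gives smooth $b_v(t)$ with $b_v(0)=\theta_v$ and

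$$\Big(1-\sum_ut_u\Big)f(b_v(t))+\sum_ut_uf(x_u+b_v(t))=c_v .\tag{9}$$

Put $x_0=0$. For small positive $t$, give the matrix $f(x_u+b_v(t))$, $0\le u\le k$, the row weights $(1-\sum_ut_u,t_1,\dots,t_k)$ and uniform column weights. It is its own MBI solution, and its column means are the fixed values $c_v$.

By (a), its top row $y(t)=(f(b_v(t)))_v$ has the form $(F(r_0,c_v,\tau))_v$. These rows lie in a locally Lipschitz image of a subset of $\mathbb R^{d+D}$, which has Hausdorff dimension at most $d+D$. The differential of $y$ therefore has rank at most $d+D$ for small positive $t$, and by continuity also at $t=0$. By (9),
$$\frac{\partial y}{\partial t_u}(0)=\big(f(\theta_v)-f(\theta_v+x_u)\big)_v .$$

Since $k$ and the $x_u$ were arbitrary, the vectors $(f(\theta_v+x)-f(\theta_v))_v$, for small $x$, span a space of dimension at most $d+D$. This space contains $(\partial^\alpha f(\theta_v))_v$ for every $|\alpha|\ge1$. Since the $\theta_v$ were arbitrary, the functions $\partial^\alpha f$, $|\alpha|\ge1$, span a space of dimension at most $d+D$. Hence $\dim\mathcal E<\infty$. ∎
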